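\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\An}{\bar A^{(n)}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[Scheduled arrivals on the whole time axis]{Sample-path large deviations for scheduled arrivals on the whole time axis: an exact criterion for weighted uniform norms}
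\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Customers are scheduled at equally spaced times and arrive with i.i.d.\ displacements of arbitrary distribution. We consider the mean of $n$ independent copies of their counting process on the whole time axis, in the uniform norm with a nondecreasing unbounded weight. A large deviations principle with speed $n$ and a good rate function is shown to hold if and only if the weight passes an explicit test, which involves only the tail of the absolute displacement. The rate function is a minimal relative entropy. The weight $\sqrt{t\log\log t}$ passes for every distribution. The critical weight is $\sqrt{\log t}$ for Laplace displacements and $\log t/\log\log t$ for Pareto displacements with finite mean. The finite-horizon theorem of Della Corte and Mandjes follows, in the uniform topology and with no density assumption. We apply the result to a queue with an infinite past and deterministic service, whose spare capacity grows at least like a weight that passes the test.
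\end{abstract}

\maketitle

\section{Introduction}

Appointment books are meant to make demand predictable. Patients, ships and aircraft nevertheless turn up before or after their slots. An operator who pools many schedules therefore wants to know how unlikely it is that cumulative demand ever strays far from the plan. A bounded time window does not settle this question, because the backlog of a queue that has been running for a long time depends on its entire past.

We take the slot length as the unit of time. Customer $k\in\Z$ then arrives at
\[
A_k=k+\xi_k,
\]
where the $\xi_k$ are independent copies of a real random variable $\xi$, the unpunctuality. Let $A$ be the counting process of these arrivals, and let $\An$ be the mean of $n$ independent copies of $A$.

\medskip

Della Corte and Mandjes \cite[Theorem 5.1]{DCM26} proved a large deviations principle (LDP) for $\An$ on a bounded interval $[0,T]$, in the Skorokhod topology. They assume that $\xi$ has a density whose periodicization is bounded on $[0,T]$. On an infinite horizon, the standard many-sources result is that of Wischik \cite{Wis01}; see also \cite{GOW04}. For general discrete-time traffic, it gives sufficient conditions for an LDP in the norm
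\[
\|\phi\|_w=\sup_t\frac{|\phi(t)|}{w(|t|)}
\]
with a linear weight $w$. A smaller weight gives a stronger statement. Wu \cite{Wu94} and Arcones \cite{Arc03} characterize the LDP for general empirical processes in supremum norms. Their conditions include a uniform law of large numbers, which is easy to check on $[0,T]$. On the whole axis, deciding when that law holds is the main difficulty.

Scheduled traffic fluctuates much less than Poisson traffic, so one expects small weights to suffice. For a single source with $\E|\xi|<\infty$, Araman and Glynn \cite{AG22} showed that the largest deviation from the mean on $[0,t]$ is $o(\log t)$ in probability. For Pareto unpunctuality, the deviations have tail exponents of order $x\log x$ if the mean is finite \cite{ACGX22}, and a fractional Brownian limit if the tail index is below one \cite{AG12}.

\medskip

This paper determines, for \emph{every} distribution of $\xi$, exactly which nondecreasing unbounded weights yield an LDP on the whole axis with a good rate function (Theorem~\ref{thm:main}). The answer is a deterministic test on the tail of $|\xi|$. Neither the tail nor the weight has to vary regularly. The test plays the role that the Chibisov--O'Reilly criterion \cite{OR74} plays for weak convergence of empirical processes. To our knowledge, no such criterion was available for scheduled traffic. Writing $w\gtrsim g$ for $\liminf_{t\to\infty}w(t)/g(t)>0$, it gives the following.
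\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Unpunctuality & The LDP holds if and only if\\ \hline
bounded & (always)\\
$-\log\Pbb(|\xi|>x)\asymp x^\beta$, $\beta>0$ & $w\gtrsim(\log t)^{1/(1+\beta)}$\\
$\Pbb(|\xi|>x)\asymp x^{-\alpha}$, $\alpha>1$ & $w\gtrsim\log t/\log\log t$\\
$\Pbb(|\xi|>x)\asymp x^{-1}$ & $w\gtrsim\log t$\\
$\Pbb(|\xi|>x)\asymp x^{-\alpha}$, $0<\alpha<1$ & $\sum_j e^{-Kw(2^j)^2/2^{(1-\alpha)j}}<\infty$ for some $K$
\end{tabular}
\end{center}
The weight $\sqrt{t\log\log t}$ works for all distributions, and no weight of smaller order does. Restriction to $[0,T]$ recovers the theorem of \cite{DCM26}, without its assumption and in the uniform topology. We also obtain a workload LDP for a queue with an infinite past and deterministic service, in which the spare capacity may grow sublinearly.

The proof adapts several known ideas. Counting the early and late customers that cross a given time is the viewpoint of \cite{ACGX22}. Chaining over doubly exponential scales, and splitting a process into parts with and without cancellation, belong to Talagrand's theory \cite{Tal21}; abstract two-sided bounds of this kind are proved in \cite{BL14,BM20}. We start the chain at a level set by the target probability, as in \cite{Dir15}. For necessity we use symmetrization, L\'evy's inequality, and a tree in the spirit of Fernique's lower bound for stationary Gaussian processes; see \cite{LT91}. The new ingredient is a pair of explicit upper and lower estimates that match for every unpunctuality distribution.

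\medskip

Section~\ref{sec:prelim} fixes terminology and gives two tail estimates. Section~\ref{sec:model} describes the model and the test, and Section~\ref{sec:laplace} links Laplace functionals to entropy. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} derives the table, and Section~\ref{sec:workload} treats the workload. Two lower bounds are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
Let $D(\R)$ be the set of c\`adl\`ag functions $\R\to\R$, with the $\sigma$-field generated by the evaluations. The space $D([0,T])$ is defined in the same way.

\begin{definition}[Weight]
A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$ that tends to infinity. We put $\|\phi\|_w=\sup_{t\in\R}|\phi(t)|/w(|t|)\in[0,\infty]$, and give $D(\R)$ the topology generated by the balls $\{\phi':\|\phi'-\phi\|_w<\delta\}$.
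\end{definition}

Balls are measurable, since the supremum can be restricted to the rationals and the discontinuities of $w(|\cdot|)$.

\begin{definition}[Large deviations principle]
Random elements $Y_n$ satisfy an LDP with speed $n$ and \emph{good} rate function $I$ if the sets $\{I\le M\}$ are compact and, for all measurable $\Gamma$,
\[
-\inf_{\Gamma^\circ}I\le\liminf_{n}\frac1n\log\Pbb(Y_n\in\Gamma)\le\limsup_{n}\frac1n\log\Pbb(Y_n\in\Gamma)\le-\inf_{\overline\Gamma}I.
\]
\end{definition}

We use three standard results.
\begin{itemize}
\item \emph{Cram\'er's theorem} \cite[Theorem 2.2.30]{DZ98}. Means of i.i.d.\ vectors in $\R^d$ with an everywhere finite log-moment generating function $\Lambda$ satisfy an LDP. Its good rate function is the Legendre transform $\Lambda^*$, which vanishes only at the mean.
\item \emph{Relative entropy} \cite[Section 6.2]{DZ98}. The map $\nu\mapsto H(\nu|P)$ on probability measures is convex, and its level sets are compact for setwise convergence. For bounded measurable $g$,
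\begin{equation}\label{eq:gibbs}
\int g\,d\nu\le H(\nu|P)+\log\int e^g\,dP,
\end{equation}
with equality when $d\nu/dP$ is proportional to $e^g$.
\item \emph{Contraction} \cite[Theorem 4.2.1 and the remarks after it]{DZ98}. Let $Y_n$ satisfy an LDP with good rate function $I$, and let $f$ be measurable and continuous at each point of $\{I<\infty\}$. Then $f(Y_n)$ satisfies an LDP with good rate function $y\mapsto\inf_{f^{-1}(y)}I$.
\end{itemize}

\subsection{Two tail estimates}
For $u,y,v>0$ define
\[
h(y,v)=y\log\Big(1+\frac yv\Big),\qquad \psi(u,v)=\frac{u}{\log(1+\sqrt{u/v})},
\]
and set $h(y,0)=\infty$ and $\psi(u,0)=0$. Roughly, a Poisson variable with mean $v$ exceeds its mean by $y$ at exponential cost $h(y,v)$, and $\psi(\cdot,v)$ inverts this cost.

\begin{lemma}\label{lem:psi}
\textup{(i)} The function $\psi$ is nondecreasing in each argument, homogeneous of degree one, and subadditive in $v$. For $a\ge1$,
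\begin{gather*}
\sqrt a\,\psi(u,v)\le\psi(au,v)\le a\,\psi(u,v),\qquad \psi(u,av)\le\sqrt a\,\psi(u,v),\\
\sqrt{uv}\le\psi(u,v)\le\sqrt{uv}+u.
\end{gather*}
\textup{(ii)} If $v>0$, then $h(\psi(u,v),v)\le2u$ and $\psi(h(y,v),v)\le2y$.

\noindent\textup{(iii)} Let $Y$ be a countable sum of independent centered variables with values in $[-1,1]$ and total variance at most $v$. Then $\Pbb(|Y|>2\psi(u,v))\le2e^{-u}$.
\end{lemma}

\begin{proof}
Assume $v>0$ and put $s=\sqrt{u/v}$. The bounds on $\psi(au,v)$ follow from $\log(1+s)\le\log(1+\sqrt a s)\le\sqrt a\log(1+s)$. Homogeneity then gives the bound on $\psi(u,av)$. In particular $\psi(u,v)/v$ decreases in $v$, which implies subadditivity. The last part of (i) follows from $s/(1+s)\le\log(1+s)\le s$.

By (i), $1+\psi(u,v)/v\le(1+s)^2$, which is the first claim of (ii). With $u=h(y,v)/2$ it gives $\psi(u,v)\le y$, and hence $\psi(2u,v)\le2y$.

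For (iii), take $\lambda=\log(1+s)$ in Bennett's bound $\log\E e^{\pm\lambda Y}\le v(e^\lambda-1-\lambda)$. The right side is at most $vs^2/2=u/2$, whereas $2\lambda\psi(u,v)=2u$. Now apply Markov's inequality.
\end{proof}

The reverse estimate is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:lower}
Let $Y=\sum_k\sigma_k\zeta_k$ be a finite sum, where the $\sigma_k$ are uniform signs, the $\zeta_k$ take values in $\{0,1\}$, and all are independent. If $y\ge1$, $\sum_k\E\zeta_k\ge v>0$ and $\max_k\E\zeta_k\le v/(4y)$, then
\[
\Pbb(Y\ge y)\ge\exp\big(-80-80\,h(y,v)\big).
\]
\end{lemma}

\section{Model and admissible weights}\label{sec:model}

\subsection{Scheduled arrivals}
Nothing is assumed about the distribution of $\xi$. A schedule with slot length $\Delta$ reduces to ours upon dividing all times by $\Delta$. Let $P_k$ be the law of $A_k=k+\xi_k$, and put
\[
e_t(a)=\1_{\{a\le t\}}-\1_{\{a\le0\}},\qquad A(t)=\sum_{k\in\Z}e_t(A_k),\qquad m(t)=\E A(t),\qquad t\in\R.
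\]
Thus $A(t)-A(s)$ counts the arrivals in $(s,t]$. For every real $z$, exactly one $k$ satisfies $k+z\in(s,s+1]$. Hence $\mu=\sum_kP_k$ gives mass one to each such interval. It follows that $A\in D(\R)$ almost surely, that $m(t)=t$ for integer $t$, and that $|m(t)-t|\le1$ for all $t$.

\subsection{A counting bound}
A \emph{block} is an interval $B=(a,a+r]$ with integer endpoints. Customer $k$ \emph{crosses} $B$ if exactly one of $k$ and $A_k$ lies in $B$. Given a threshold $x$, a customer is \emph{short} if $|\xi_k|\le x$, and \emph{long} otherwise.

\begin{lemma}\label{lem:cross}
Let $x\ge1$ and let $B$ be a block of length $r$. At most $6x$ short customers cross $B$. For a Borel set $U\subset(x,\infty)$, the expected number of customers with $|\xi_k|\in U$ that cross $B$ is at most $4\,\E[|\xi|\wedge r;\,|\xi|\in U]$.
\end{lemma}

\begin{proof}
A short customer that crosses has its slot within distance $x$ of an endpoint, and there are at most $2(2x+1)$ such slots. For $|z|\ge1$, the number of $k$ with $\1_B(k+z)\ne\1_B(k)$ is $2(|\lceil z\rceil|\wedge r)\le4(|z|\wedge r)$. Integrate over the law of $\xi$.
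\end{proof}

\subsection{The test}
For $r,x>0$ define
\[
V(r,x)=\E\big[|\xi|\wedge r;\ |\xi|>x\big],\qquad J(r,x)=h(x,V(r,x))=x\log\Big(1+\frac{x}{V(r,x)}\Big).
\]
Note that $V(r,x)\le r$ and $V(r,x)\le V(2r,x)\le2V(r,x)$. The quantity $J$ measures the cost of a deviation of order $x$ over one given block of length $r$.

We also need the size of the largest deviation that typically occurs somewhere in a long block. Fix an integer $j\ge1$ and $x>0$. Put $L=\lfloor\log_2j\rfloor$, and for the \emph{levels} $l=0,\dots,L$ let
\[
r_l=2^{\,j-2^l},\qquad \psi_l=\psi\big(2^l,V(r_l,x)\big).
\]
Set $r_{L+1}=1$, and $p_l=\Pbb(|\xi|>x\vee r_l)$ for $l\le L+1$. We declare level $0$ \emph{active}. If $l$ is active, the next active level is the least $l'\in\{l+1,\dots,L\}$ with
\begin{equation}\label{eq:active}
r_l\,p_{l'+1}\ge1,
\end{equation}
if there is one. Thus a level is skipped when $r_l$ consecutive customers are expected to include fewer than one who is displaced that far. With $\cL$ the set of active levels, define
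\[
G_j(x)=\sum_{l\in\cL}(1+\psi_l).
\]

\begin{definition}[Admissible weight]
A weight $w$ is \emph{admissible} if, for every $\eps>0$, the numbers $x_j=\eps w(2^j)$ satisfy
\begin{align}
&\sum_{j\ge1}e^{-KJ(2^j,x_j)}<\infty\quad\text{for some }K\in(0,\infty),\tag{T1}\label{T1}\\
&\sup_{j\ge1}\,G_j(x_j)/x_j<\infty.\tag{T2}\label{T2}
\end{align}
\end{definition}

Two crude bounds are often enough to apply the test. First,
\begin{equation}\label{eq:Jbounds}
\tfrac12\min\{x,\,x^2/V(r,x)\}\le J(r,x)\le x^2/V(r,x).
\end{equation}
Second, summing $\psi_l\le2^l+\sqrt{2^lV(r_l,x)}$ over all levels shows that, for $0<\gamma\le1$,
\begin{equation}\label{eq:Gcrude}
\E[|\xi|\wedge r]=O(r^\gamma)\quad\Longrightarrow\quad\sup_xG_j(x)=O(2^{\gamma j/2}).
\end{equation}
The case $\gamma=1$ always applies. In particular, $w(t)=1+t$ is always admissible.

\section{Many-sources scaling and entropy}\label{sec:laplace}

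\subsection{Empirical mean and Laplace functional}
Let $(\xi_k^i)_{i\ge1,\,k\in\Z}$ be independent copies of $\xi$, and let $A^{(i)}$ be the counting process of source $i$. We write
\[
\An=\frac1n\sum_{i=1}^nA^{(i)},\qquad X_n=n(\An-m).
\]
If $g$ is bounded and measurable with bounded support, independence gives
\begin{equation}\label{eq:laplace}
\log\E\exp\sum_kg(A_k)=\sum_k\log\int e^g\,dP_k\le\int(e^g-1)\,d\mu<\infty.
\end{equation}
Here one passes to the infinite sum by monotone convergence for $|g|$, and then by dominated convergence for $g$. For finite $\cT\subset\R$, the function
\[
\Lambda_\cT(\alpha)=\log\E\exp\sum_{t\in\cT}\alpha_tA(t)
\]
is therefore finite on $\R^\cT$. By Cram\'er's theorem, $\An|_\cT$ satisfies an LDP with good rate function $\Lambda_\cT^*$.

\subsection{An entropy representation}
For a sequence $\nu=(\nu_k)_{k\in\Z}$ of probability measures on $\R$, put $\cH(\nu)=\sum_kH(\nu_k|P_k)$. When this is finite, define
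\[
\phi_\nu(t)=\sum_k\int e_t\,d\nu_k .
\]
This is the mean arrival path when customer $k$ follows the law $\nu_k$. The minima below run over $\nu$ with $\cH(\nu)<\infty$, and $\min\emptyset=\infty$.

\begin{proposition}\label{prop:entropy}
The set $\mathcal K_M=\{\cH\le M\}$ is compact for coordinatewise setwise convergence. On this set $\phi_\nu\in D(\R)$, and $\nu\mapsto\phi_\nu(t)$ is continuous for each $t$. For finite $\cT$,
\begin{equation}\label{eq:fd}
\Lambda_\cT^*(y)=\min\{\cH(\nu):\phi_\nu|_\cT=y\}.
\end{equation}
For any nonempty $U\subset\R$ and any $\phi:U\to\R$,
\begin{equation}\label{eq:proj}
\sup_{\cT\subset U\text{ finite}}\Lambda_\cT^*(\phi|_\cT)=\min\{\cH(\nu):\phi_\nu|_U=\phi\}.
\end{equation}
\end{proposition}

\begin{proof}
The set $\mathcal K_M$ is a closed subset of a product of compact sets. For a bounded interval $B$, $\lambda>0$ and $\nu\in\mathcal K_M$, \eqref{eq:gibbs} gives
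\[
\lambda\sum_{|k|>k_0}\nu_k(B)\le M+(e^\lambda-1)\sum_{|k|>k_0}P_k(B).
\]
Letting $k_0\to\infty$ and then $\lambda\to\infty$, we see that $\sum_k\nu_k(B)$ converges uniformly on $\mathcal K_M$. This proves the claims about $\phi_\nu$.

The right side of \eqref{eq:fd} is therefore attained, and it is convex and lower semicontinuous in $y$. With $g=\sum_{t\in\cT}\alpha_te_t$, its Legendre transform at $\alpha$ is $\sup_\nu\{\sum_k\int g\,d\nu_k-\cH(\nu)\}$. By \eqref{eq:gibbs} and \eqref{eq:laplace}, this is at most $\Lambda_\cT(\alpha)$. Equality holds for $d\nu_k\propto e^gdP_k$. This choice is allowed, because $H(\nu_k|P_k)=O(P_k(g\ne0))$ is summable. Convex duality now gives \eqref{eq:fd}.

In \eqref{eq:proj}, the inequality $\le$ follows from \eqref{eq:fd}. If the left side equals $M<\infty$, the compact sets $\{\nu\in\mathcal K_M:\phi_\nu|_\cT=\phi|_\cT\}$ have the finite intersection property. A common point gives the other inequality.
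\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\xi$ have any distribution on $\R$, and let $w$ be any weight. The following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $\An$ satisfies an LDP on $(D(\R),\|\cdot\|_w)$ with speed $n$ and a good rate function.
\item[(b)] $\|\An-m\|_w\to0$ in probability.
\item[(c)] The weight $w$ is admissible.
\end{enumerate}
In that case the LDP holds with the good rate function
\begin{equation}\label{eq:I}
I(\phi)=\min\Big\{\sum_{k\in\Z}H(\nu_k|P_k):\phi_\nu=\phi\Big\}=\sup_{\cT\subset\R\text{ finite}}\Lambda^*_\cT(\phi|_\cT).
\end{equation}
\end{theorem}

The next statement contains \cite[Theorem 5.1]{DCM26}.

\begin{corollary}\label{cor:finite}
For any distribution of $\xi$ and any $T>0$, the sequence $\An$ satisfies an LDP on $D([0,T])$ in the uniform topology, and hence in the Skorokhod $J_1$ topology. The good rate function is
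\begin{align*}
I_T(\phi)&=\min\{\cH(\nu):\phi_\nu|_{[0,T]}=\phi\}=\sup_{\cT\subset(0,T]\text{ finite}}\Lambda_\cT^*(\phi|_\cT)\\
&=\sup_{\theta\in C([0,T]),\,\gamma\in\R}\big\{\ell_{\theta,\gamma}(\phi)-\log\E e^{\ell_{\theta,\gamma}(A)}\big\},
\end{align*}
where $\ell_{\theta,\gamma}(\phi)=\int_0^T\theta(t)\phi(t)\,dt+\gamma\phi(T)$.
\end{corollary}

The argument has four parts, one in each subsection:
\begin{enumerate}
\item a maximal inequality in terms of $J$ and $G_j$;
\item the passage from (c) to the LDP with rate function $I$;
\item the implications from (a) to (b) and from (b) to (c);
\item the restriction to a finite horizon.
\end{enumerate}

\subsection{A maximal inequality}

\begin{proposition}\label{prop:max}
For all integers $j,n\ge1$ and all $x\ge1$,
\[
\Pbb\bigg(\sup_{|t|\le2^{j+1}}|\An(t)-m(t)|>100\Big(x+\frac{G_j(x)}{\sqrt n}\Big)\bigg)\le50\,e^{-nJ(2^j,x)}.
\]
If $nJ(2^j,x)>j$, the term $G_j(x)/\sqrt n$ may be omitted.
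\end{proposition}

\begin{proof}
\emph{Step 1: Removing the short customers.}
For integer $s$ we have $X_n(s)=\sum_{i\le n,\,k}(e_s(k+\xi^i_k)-e_s(k))$. Let $Z(s)$ be the contribution of the long customers to this sum, minus its mean. Lemma~\ref{lem:cross} gives $|X_n(s)-Z(s)|\le12nx$. By monotonicity, $X_n(s)-n\le X_n(t)\le X_n(s+1)+n$ for $s\le t\le s+1$. It therefore suffices to show that, with the stated probability,
\begin{equation}\label{eq:Zgoal}
|Z(s)|\le36nx+96\sqrt n\,G_j(x)\qquad\text{for all integers }|s|\le2^{j+1}.
\end{equation}
Put $u=nJ(2^j,x)$. If $u=\infty$ then $Z=0$, and if $u<1$ there is nothing to prove. So let $1\le u<\infty$.

An increment of $Z$ over a block of length at most $r$ is a sum as in Lemma~\ref{lem:psi}(iii). Its variance is at most $4nV(r,x)$, by Lemma~\ref{lem:cross}. Since $2\psi(3u',8v)\le16\psi(u',v)$, a union bound gives the following.
\begin{itemize}
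\item[$(*)$] Take at most $5\cdot4^{u'}$ sums as in Lemma~\ref{lem:psi}(iii), each of variance at most $8v$. Outside an event of probability $10e^{-u'}$, all are bounded in absolute value by $16\psi(u',v)$.
\end{itemize}

\emph{Step 2: The start of the chain.}
Let $\pi_ls$ be $s$ rounded down to a multiple of $r_l$. On our range, $\pi_ls$ takes at most $5\cdot2^{2^l}$ values, and it determines $\pi_0s,\dots,\pi_{l-1}s$. Also $\pi_{L+1}s=s$. Let $l_*=\min\{\lceil\log_2u\rceil,L+1\}$, so that $2^{l_*}\le2u$. By $(*)$ with $u'=u$ and Lemma~\ref{lem:psi}(ii),
\[
\max_s|Z(\pi_{l_*}s)|\le16\,\psi\big(u,nV(2^j,x)\big)\le32nx
\]
outside an event of probability $10e^{-u}$. If $u>j$, then $l_*=L+1$, which proves the last assertion of the proposition.

\emph{Step 3: The links.}
We move from level $l_*$ to level $L+1$. From an active level $l$ we move to $l+1$. By $(*)$ with $u'=2^l$,
\[
\max_s|Z(\pi_{l+1}s)-Z(\pi_ls)|\le16\,\psi\big(2^l,nV(r_l,x)\big)\le16\sqrt n\,\psi_l .
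\]

From an inactive level $l\le L$ we jump to the next active level $l'$, or to $l'=L+1$ if there is none. Let $a$ be the last active level before $l$. Level $l'-1>a$ was skipped, so \eqref{eq:active} gives $r_ap_{l'}<1$. Consequently
\begin{equation}\label{eq:sparse}
r_l\,p_{l'}\le r_l/r_{l-1}=2^{-2^{l-1}}.
\end{equation}
Split $Z(\pi_{l'}s)-Z(\pi_ls)$ into two centered sums, according to whether $x<|\xi_k^i|\le r_{l'}$ or $|\xi^i_k|>x\vee r_{l'}$.

The first sum vanishes if $l'=L+1$. Otherwise its variance is at most $4nV(r_{l'},x)$, by Lemma~\ref{lem:cross}. Then $(*)$ with $u'=2^{l'}$ bounds it by $16\sqrt n\,\psi_{l'}$.

For the second sum, let $B=(\pi_ls,\pi_ls+r_l]$. Let $N_B$ count the customers with $|\xi^i_k|>x\vee r_{l'}$ whose slot or arrival time lies in $B$. The sum is at most $N_B+\E N_B$ in absolute value. The variable $N_B$ is a sum of independent indicators, and $\E N_B\le2nr_lp_{l'}\le2n2^{-2^{l-1}}$ by \eqref{eq:sparse}. Moreover $\psi(2^l,2^{-2^{l-1}})\le4/\log2<6$. Applying $(*)$ with $u'=2^l$ to the variables $N_B-\E N_B$, we bound the second sum by $4n2^{-2^{l-1}}+96\sqrt n$.

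\emph{Step 4: Summation.}
Each $\psi_l$ with $l\in\cL$ is used at most twice, there are at most $|\cL|$ jumps, and $\sum_{l\ge1}2^{-2^{l-1}}<1$. This gives \eqref{eq:Zgoal}. In Step 3, $(*)$ is used at most twice with each value $u'=2^l$, $l_*\le l\le L$, and all these values are at least $u$. The exceptional events thus have total probability at most $10e^{-u}+20\sum_{d\ge0}e^{-u-d}\le50e^{-u}$.
\end{proof}

\subsection{Proof of the sample-path LDP}\label{sec:suff}
Assume (c). The two expressions in \eqref{eq:I} agree by \eqref{eq:proj}.

\medskip\noindent\emph{Step 1: Remote times.}
Fix $\eps>0$ and write $J_j=J(2^j,x_j)$. By \eqref{T1}, $J_j\to\infty$. Take $j_0$ with $x_{j_0}\ge1$, and take $n>K$ with $\sqrt n\ge\sup_jG_j(x_j)/x_j$. Applying Proposition~\ref{prop:max} to the ranges $2^j\le|t|\le2^{j+1}$ gives
\begin{equation}\label{eq:sumtail}
\Pbb\bigg(\sup_{|t|\ge2^{j_0}}\frac{|\An(t)-m(t)|}{w(|t|)}>200\eps\bigg)\le50\,e^{-(n-K)\inf_{j\ge j_0}J_j}\sum_je^{-KJ_j}.
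\end{equation}
Hence, for every $\delta>0$,
\begin{equation}\label{eq:tail}
\lim_{R\to\infty}\limsup_{n}\frac1n\log\Pbb\bigg(\sup_{|t|\ge R}\frac{|\An(t)-m(t)|}{w(|t|)}>\delta\bigg)=-\infty.
\end{equation}
The rest of this subsection uses (c) only through \eqref{eq:tail}.

\medskip\noindent\emph{Step 2: Finite-dimensional approximation.}
For $\cT=\{-R=t_0<\dots<t_N=R\}$, let $\Pi\phi$ equal $\phi(t_{q-1})$ on $[t_{q-1},t_q)$, and $m$ outside $[-R,R)$. Then $\|\Pi\phi-\Pi\phi'\|_w\le\max_\cT|\phi-\phi'|$. We claim that, given $\delta,M>0$, the set $\cT$ can be chosen so that
\begin{gather}
\limsup_n\frac1n\log\Pbb\big(\|\An-\Pi\An\|_w>\delta\big)<-M,\label{eq:approx}\\
\|\phi-\Pi\phi\|_w\le\delta\quad\text{whenever }I(\phi)\le M.\label{eq:approxI}
\end{gather}
Choose $R$ by \eqref{eq:tail}, and let $\lambda=(M+2)/\delta$. Choose the points so that each \emph{open} interval $(t_{q-1},t_q)$ has $\mu$-mass at most $e^{-\lambda}$. This is possible even if $\mu$ has atoms, since the large atoms can be included in $\cT$. By \eqref{eq:laplace} and Markov's inequality, such an interval receives more than $n\delta$ arrivals with probability at most $e^{-n(M+1)}$. This proves \eqref{eq:approx}.

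Suppose that $I(\phi)\le M$ and $|\phi(t)-\Pi\phi(t)|>\delta w(|t|)$ for some $t$. The latter is an open condition on the values at $\cT\cup\{t\}$. By Cram\'er's lower bound, $\An$ satisfies it with probability at least $e^{-nM-o(n)}$. This contradicts \eqref{eq:approx}, so \eqref{eq:approxI} holds.

\medskip\noindent\emph{Step 3: Goodness and the two bounds.}
By \eqref{eq:approxI}, the map $\nu\mapsto\phi_\nu$ is a uniform limit on $\mathcal K_M$ of the continuous maps $\nu\mapsto\Pi\phi_\nu$. Its image $\{I\le M\}$ is therefore compact.

For the lower bound, let $I(\phi)<M$. If $\max_\cT|\An-\phi|<\delta$ and $\|\An-\Pi\An\|_w\le\delta$, then $\|\An-\phi\|_w<3\delta$. Cram\'er's theorem and \eqref{eq:approx} give
\[
\liminf_n\frac1n\log\Pbb\big(\|\An-\phi\|_w<3\delta\big)\ge-I(\phi).
\]

For the upper bound, let $0<M<\inf_{\overline\Gamma}I$. By compactness, $\{I\le M\}$ is at distance more than $3\delta$ from $\overline\Gamma$ for some $\delta>0$. Choose $\cT$ for these $\delta$ and $M$. By \eqref{eq:fd}, $\{\Lambda_\cT^*\le M\}=\{\phi|_\cT:I(\phi)\le M\}$. If $\An\in\Gamma$ and $\|\An-\Pi\An\|_w\le\delta$, then $\An|_\cT$ is at distance at least $\delta$ from this set in the maximum norm. Cram\'er's upper bound and \eqref{eq:approx} give $\limsup_n\frac1n\log\Pbb(\An\in\Gamma)\le-M$. This proves (a), with rate function $I$.

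\subsection{Necessity of the test}\label{sec:nec}
Assume (a), with some good rate function $I'$. If $I'(\phi)=0$, the probabilities of balls around $\phi$ do not decay exponentially. Cram\'er's theorem at each fixed time then forces $\phi=m$. By goodness, $I'$ has a positive infimum on each closed set $\{\|\phi-m\|_w\ge\delta\}$, and (b) follows. It remains to derive (c) from (b).

\medskip\noindent\emph{Step 1: Symmetrization.}
Let $(\tilde\xi^i_k)$ be an independent copy of $(\xi_k^i)$, and let $(\sigma^i_k)$ be independent uniform signs, independent of both. The process
\[
W(t)=\sum_{i\le n,\,k\in\Z}\sigma_k^i\big(e_t(k+\xi^i_k)-e_t(k+\tilde\xi^i_k)\big)
\]
has the law of the difference of two independent copies of $X_n$. A \emph{part} of $W$ is the same sum over a set of customers $(i,k)$. The set may depend on the displacements $\xi^i_k,\tilde\xi^i_k$, but not on the signs. For parts $W_1,W_2,\dots$ over disjoint sets we have L\'evy's inequality,
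\begin{equation}\label{eq:levy}
\Pbb\Big(\sup_q\|W_q\|_w>2y\Big)\le2\,\Pbb(\|W\|_w>2y)\le4\,\Pbb(\|X_n\|_w>y).
\end{equation}
Indeed, let $\tau$ be the first $q$ with $\|W_q\|_w>2y$. Reversing all signs outside the $q$th set preserves the joint law and the event $\{\tau=q\}$, and it turns $W$ into $2W_q-W$. On that event, one of these two processes has norm above $2y$. Thus $\Pbb(\tau=q)\le2\Pbb(\tau=q,\|W\|_w>2y)$, and we sum over $q$.

Now assume (b) and fix $\eps>0$. Fix $n$ such that
\begin{equation}\label{eq:n}
\Pbb(\|X_n\|_w>\eps n/200)\le1/20.
\end{equation}
By \eqref{eq:levy}, any parts over disjoint sets satisfy
\begin{equation}\label{eq:parts}
\Pbb\Big(\sup_q\|W_q\|_w>\eps n/100\Big)\le1/5.
\end{equation}
Fix also an integer $b\ge1$ with $\Pbb(|\xi|<b)\ge1/2$.

\medskip\noindent\emph{Step 2: Disjoint blocks.}
Let $B=(a,a+r]$ be a block with $a\ge0$, and suppose that
\begin{equation}\label{eq:xrange}
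\max\{16b,\ \eps w(a+r)\}\le x\le r.
\end{equation}
Let $W_B$ be the part over the customers with
\[
a+b\le k\le a+r-b,\qquad|\tilde\xi_k^i|<b,\qquad|\xi_k^i|>x,\qquad k+\xi^i_k\notin B.
\]
Each of them contributes $-\sigma_k^i$ to the increment of $W_B$ over $B$.

A displacement $z$ with $|z|>x$ moves at least $|z|\wedge r-2b\ge\frac12(|z|\wedge r)$ of these slots out of $B$. So the expected number of selected customers is at least $v=nV(r,x)/4$. Each is selected with probability at most $\Pbb(|\xi|>x)\le V(r,x)/x$. If $v>0$, Lemma~\ref{lem:lower} applies with $y=nx/16$, and $h(y,v)\le nJ(r,x)/16$. An increment of at least $y$ forces $\|W_B\|_w\ge\eps n/32$. Therefore
\[
\Pbb(\|W_B\|_w>\eps n/100)\ge e^{-80}e^{-5nJ(r,x)},
\]
and this is trivially true if $v=0$.

For disjoint blocks these events are independent, so by \eqref{eq:parts} their probabilities sum to at most $\log(5/4)$. Thus, for disjoint blocks $B$ with lengths $r_B$ and thresholds $x_B$ satisfying \eqref{eq:xrange},
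\begin{equation}\label{eq:blocks}
\sum_Be^{-5nJ(r_B,x_B)}\le e^{80}.
\end{equation}

\medskip\noindent\emph{Step 3: Proof of \eqref{T1}.}
Apply \eqref{eq:blocks} to the blocks $(2^{j-1},2^j]$ with thresholds $x_j$, for those $j$ with $16b\le x_j\le2^{j-1}$. Note that $J(2^{j-1},x)\le2J(2^j,x)$. Only finitely many $j$ have $x_j<16b$. If $x_j>2^{j-1}$, then $J(2^j,x_j)\ge2^{j-1}\log(3/2)$. Hence \eqref{T1} holds with $K=10n$.

\medskip\noindent\emph{Step 4: Proof of \eqref{T2}.}
By \eqref{T1} and \eqref{eq:Jbounds}, $V(2^j,x_j)\le x_j^2$ for all large $j$. The following proposition is proved in Appendix~\ref{app:levels}.

\begin{proposition}\label{prop:levels}
Assume \eqref{eq:n}. Let $j\ge1$ be such that $x=\eps w(2^j)\ge16b$ and $V(2^j,x)\le x^2$. Then, with a universal constant $C$:
\begin{enumerate}
\item[(i)] $\sum_{l\in\mathcal M}\psi_l\le C(|\mathcal M|+nx)$ for every $\mathcal M\subset\{0,\dots,L\}$;
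\item[(ii)] $|\cL|\le Cnx$.
\end{enumerate}
\end{proposition}

Taking $\mathcal M=\cL$ gives $G_j(x_j)=O(x_j)$, because $n$ is fixed. This is \eqref{T2}, and Theorem~\ref{thm:main} is proved.\qed

\begin{remark}
Bounded weights never work unless $\xi$ is constant. Choose $z$ with $0<\Pbb(\xi\le z)<1$, and let $W_k$ be the part over slot $k$. Almost surely, some $k$ has $\sigma_k^i=1$ and $\xi^i_k\le z<\tilde\xi^i_k$ for all $i\le n$. This $W_k$ has oscillation $n$. Inequality \eqref{eq:levy} also holds for $w\equiv1$, and it gives $\Pbb(\sup_t|\An(t)-m(t)|>1/5)\ge1/4$ for every $n$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:finite}}
Apply Theorem~\ref{thm:main} with $w(t)=1+t$, and contract by restriction to $[0,T]$. This gives the LDP and the first formula. The second is \eqref{eq:proj} with $U=(0,T]$, because paths are right-continuous at $0$.

For the third formula, put $g(a)=\1_{(0,T]}(a)(\gamma+\int_a^T\theta)$. Then $\ell_{\theta,\gamma}(\phi_\nu)=\sum_k\int g\,d\nu_k$ and $\ell_{\theta,\gamma}(A)=\sum_kg(A_k)$. By \eqref{eq:gibbs} and \eqref{eq:laplace}, the supremum is at most $I_T(\phi)$.

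Conversely, fix a functional $\phi\mapsto\sum_{t\in\cT}\alpha_t\phi(t)$. As in \cite[Appendix A]{DCM26}, replace each evaluation at $t<T$ by an average against a continuous probability density concentrated just to the right of $t$. The resulting functionals $\ell_{\theta,\gamma}$ converge to the given one on every c\`adl\`ag path. They satisfy $|\ell_{\theta,\gamma}(A)|\le A(T)\sum_t|\alpha_t|$, so $\log\E e^{\ell_{\theta,\gamma}(A)}\to\Lambda_\cT(\alpha)$ by dominated convergence. The supremum is thus at least $\Lambda^*_\cT(\phi|_\cT)$ for every $\cT$.\qed

\section{Examples}\label{sec:examples}

By part (b) of the theorem, if $w$ is admissible then so is every weight $w'\gtrsim w$. We specify weights only for large $t$. For slowly growing weights, the function $J$ alone decides the matter.

\begin{proposition}\label{prop:simple}
\textup{(i)} If $\liminf_jJ(2^j,\eps w(2^j))/j>0$ for every $\eps>0$, then $w$ is admissible.

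\noindent\textup{(ii)} If $w$ is admissible, then $\liminf_rJ(r,\eps w(r^2))/\log r>0$ along the integers, for every $\eps>0$.
\end{proposition}

\begin{proof}
In (i), \eqref{T1} holds, and $nJ(2^j,x_j)>j$ for all large $n$ and $j$. The last assertion of Proposition~\ref{prop:max} then gives \eqref{eq:sumtail} and \eqref{eq:tail}. So (a) holds, and hence (c).

For (ii), put $x=\eps w(r^2)$. If $16b\le x\le r$, apply \eqref{eq:blocks} to the $r$ blocks of length $r$ that make up $(0,r^2]$. This gives $5nJ(r,x)\ge\log r-80$. If $x>r$, then $J(r,x)\ge r\log2$.
\end{proof}

If $\xi$ is bounded, then $J(r,x)=\infty$ for large $x$, so every weight is admissible. In the next two subsections we use the identity
\[
V(r,x)=x\,\Pbb(|\xi|>x)+\int_x^r\Pbb(|\xi|>s)\,ds,\qquad r\ge x.
\]
The estimates derived from it hold for large $x$, uniformly in $r\ge x$.

\subsection{Laplace and Weibull-type unpunctuality}
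Let $-\log\Pbb(|\xi|>x)\asymp x^\beta$ with $\beta>0$. Then $\log(x/V(r,x))\asymp x^\beta$, so $J(r,x)\asymp x^{1+\beta}$. By Proposition~\ref{prop:simple}, $w$ is admissible if and only if $w\gtrsim(\log t)^{1/(1+\beta)}$. The critical weight is $(\log t)^{1/2}$ for the Laplace law and $(\log t)^{1/3}$ for the Gaussian law.

\subsection{Pareto-type unpunctuality}
Let $\Pbb(|\xi|>x)\asymp x^{-\alpha}$.

If $\alpha>1$, then $V(r,x)\asymp x^{1-\alpha}$ and $J(r,x)\asymp x\log x$. By Proposition~\ref{prop:simple}, $w$ is admissible if and only if $w\gtrsim\log t/\log\log t$.

If $\alpha=1$, then $V(r,x)\asymp1+\log(r/x)$, so $w(t)=\log t$ satisfies Proposition~\ref{prop:simple}(i). For $x\le\log r$, \eqref{eq:Jbounds} gives $J(r,x)=O(x^2/\log r)$. Part (ii) then shows that $w\gtrsim\log t$ is also necessary.

If $0<\alpha<1$, then $w$ is admissible if and only if
\begin{equation}\label{eq:lil}
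\sum_j\exp\big(-Kw(2^j)^2\,2^{-(1-\alpha)j}\big)<\infty\quad\text{for some }K.
\end{equation}
Indeed, $\E[|\xi|\wedge r]=O(r^{1-\alpha})$, and \eqref{eq:lil} implies $w(2^j)\ge2^{(1-\alpha)j/2}$ for large $j$. So \eqref{T1} and \eqref{T2} follow from \eqref{eq:Jbounds} and \eqref{eq:Gcrude}. Conversely, $V(r,x)\ge r\Pbb(|\xi|>r)$ for $x\le r$. Hence \eqref{T1} with $\eps=1$ and \eqref{eq:Jbounds} make the terms with $w(2^j)\le2^j$ summable. The other terms are at most $e^{-K2^j}$. For example, $t^{(1-\alpha)/2}(\log\log t)^\gamma$ is admissible exactly when $\gamma\ge1/2$.

\subsection{Arbitrary unpunctuality}
The weight $w(t)=\sqrt{t\log\log t}$ is admissible for every $\xi$. Condition \eqref{T2} follows from \eqref{eq:Gcrude}. Condition \eqref{T1} holds because, by \eqref{eq:Jbounds}, $J(2^j,x_j)\ge\frac12\eps^2\log\log2^j$ for large $j$.

Now let $w(t)=o(\sqrt{t\log\log t})$. The numbers $\eta_j=\sup_{j'\ge j}w(2^{j'})/(2^{j'}\log j')^{1/2}$ decrease to zero. So some $\xi$ has $\Pbb(|\xi|>2^j)\ge\eta_j$ for all large $j$. For this $\xi$ we have $J(2^j,w(2^j))\le\eta_j\log j$ for large $j$, and \eqref{T1} fails.

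\section{Workload large deviations}\label{sec:workload}

Let $S\in D(\R)$ be deterministic and nondecreasing, with $S(0)=0$. The server can process $n(S(t)-S(s))$ customers during $(s,t]$. If the queue has been running since time $-\infty$, its scaled workload is $Q^{(n)}=\Psi(\An)$, where
\[
\Psi(\phi)(t)=\sup_{-\infty<s\le t}\big\{(\phi-S)(t)-(\phi-S)(s)\big\},\qquad t\in[0,T].
\]
For $s<0$, the spare capacity per source on $(s,0]$ is $s-S(s)$.

\begin{corollary}
Suppose that $\liminf_{s\to-\infty}(s-S(s))/w(|s|)>0$ for some admissible weight $w$. Then $Q^{(n)}$ is almost surely finite for all large $n$. It satisfies an LDP on $D([0,T])$ in the uniform topology, with speed $n$ and good rate function
\[
q\mapsto\min\{\cH(\nu):\Psi(\phi_\nu)=q\}.
\]
\end{corollary}

\begin{proof}
Let the lower limit exceed $3\eta>0$. Take $\eps=\eta/200$ in \eqref{eq:sumtail} and let $j_0\to\infty$. For large $n$, this gives $\limsup_{s\to-\infty}|\An(s)-m(s)|/w(|s|)\le\eta$ almost surely. Hence $Q^{(n)}$ is finite.

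Let $I(\phi)<\infty$. Then $\phi(0)=0$, and $(\phi(s)-s)/w(|s|)\to0$ as $s\to-\infty$ by \eqref{eq:approxI}. So there is an $R$ such that every $\phi'$ with $\|\phi'-\phi\|_w\le\eta$ satisfies
\[
(\phi'-S)(s)\ge\eta w(|s|)\ge\eta w(0)\ge(\phi'-S)(0),\qquad s\le-R.
\]
For these $\phi'$, the supremum defining $\Psi$ can be restricted to $s\in[-R,t]$. Thus $\Psi$ is finite and Lipschitz near $\phi$. After redefining $\Psi$ as zero where it is infinite, we conclude by contraction.
\end{proof}

A constant service rate, $S(t)=ct$ with $c>1$, is covered for every distribution of $\xi$. The corollary also covers queues whose long-run load equals one. For Laplace unpunctuality, a spare capacity of order $\sqrt{\log|s|}$ is enough.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}\label{app:tail}

Consider a subsum $Y'$ of $Y$ for which the $\E\zeta_k$ add up to $v'>0$. Then $\E Y'^2=v'$ and $\E Y'^4\le v'+3v'^2$. The Paley--Zygmund inequality gives $\Pbb(Y'^2>v'/4)\ge\frac9{64}(1\wedge v')$. Since $Y'$ is symmetric and integer-valued,
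\[
\Pbb\big(Y'\ge1\vee\tfrac12\sqrt{v'}\big)\ge\tfrac1{16}(1\wedge v').
\]

Let $g\le2y$ be a positive integer, so that $\E\zeta_k\le v/(2g)$ for all $k$. Form groups of indices one at a time, closing a group as soon as its mass reaches $v/(2g)$. Each closed group has mass at most $v/g$, so we can form $g$ of them. Add the remaining indices to the last group. By independence,
\[
\Pbb\big(Y\ge g\vee\sqrt{gv/8}\big)\ge\Big(\frac1{16}\Big(1\wedge\frac v{2g}\Big)\Big)^g.
\]
Write $h=h(y,v)$.

\medskip\noindent\emph{Case 1: $y\le v/8$.}
Take $g=\lceil8y^2/v\rceil\le2y$. Then $\sqrt{gv/8}\ge y$ and $v\ge2g$. Since $h\ge y^2/(2v)$, we have $g\le1+16h$. The probability is at least $16^{-g}\ge e^{-3-48h}$.

\medskip\noindent\emph{Case 2: $y>v/8$.}
Take $g=\lceil y\rceil\le2y$. Now $y\le h/\log(9/8)\le9h$. The probability is at least $(64(1+y/v))^{-2y}\ge e^{-80h}$.\qed

\section{Proof of Proposition~\ref{prop:levels}}\label{app:levels}

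We keep the notation of Section~\ref{sec:nec}. The letter $C$ denotes universal constants, and
\[
U_l=\E\big[|\xi|;\ x\vee r_{l+1}<|\xi|\le r_l\big],\qquad0\le l\le L.
\]

\subsection{Proof of (i)}
The idea is to locate a single time at which deviations from many levels add up.

\medskip\noindent\emph{Step 1: A tree of windows.}
Fix a parity, and consider the levels $l\in[9,L]$ of that parity with $r_l>x$. A \emph{window} of level $l$ is a block $(c-2r_l,c+2r_l]$. Its \emph{core} is $[c,c+a_l]$, where $a_l=\lfloor r_{l+1}/4\rfloor$. Let $M_l=2^{2^{l-1}-4}$, so that $M_l$ windows of level $l$ have total length $r_{l-1}/4$.

For the first of these levels, place $M_l$ disjoint windows in $(0,2^j]$. For each later one, place $M_l$ disjoint windows in the core of every window of level $l-2$. In each group of siblings, declare one window idle.

An idle window selects no customers. Any other window of level $l$ inspects the slots $k$ whose distance from its core lies in $[b,r_l]$. It selects customer $(i,k)$ if
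\[
|\tilde\xi_k^i|<b,\qquad x\vee r_{l+1}<|\xi_k^i|\le r_l,
\]
and $k+\xi^i_k$ lies strictly on the other side of the core from $k$. For a selected customer, both $k+\xi^i_k$ and $k+\tilde\xi^i_k$ lie in the window, and the core separates them. Its term in $W(t)$ therefore vanishes outside the window. On the core it equals $-\sigma_k^i$ if $k$ is to the left, and $\sigma^i_k$ if $k$ is to the right.

Call the sum of these terms on the core the \emph{value} of the window. A window inspects only slots that lie inside it and outside its core. Different windows thus inspect disjoint sets of slots, and their values are independent.

\medskip\noindent\emph{Step 2: Descending the tree.}
Consider a non-idle window of level $l$. A displacement $z$ with $x\vee r_{l+1}<|z|\le r_l$ carries at least $|z|-a_l-b\ge|z|/2$ inspected slots past the core. So the expected number of selected customers is at least $nU_l/4$. Each is selected with probability at most $U_l/x$. Put
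\[
y_l=\min\{nx/16,\ \psi(2^l,U_l)/960\},
\]
and suppose that $y_l\ge1$. We have $y_l\le\psi(2^l/960,nU_l/4)$, so $h(y_l,nU_l/4)\le2^l/480$ by Lemma~\ref{lem:psi}(ii). By Lemma~\ref{lem:lower}, the value is at least $y_l$ with probability at least
\[
e^{-80-2^l/6}\ge e^{-2^l/3}\ge1/(M_l-1),
\]
where we used $l\ge9$. The largest value in a group of siblings is thus at least $y_l$ with probability at least $1/2$. At every level it is nonnegative, because of the idle window.

Descend the tree, always choosing a sibling of largest value. Let $y$ be the sum of those $y_l$ that are at least $1$, and suppose $y>0$. Add up these $y_l$ over the levels where the chosen value reaches $y_l$. The result is at most $y$ and has mean at least $y/2$. It is therefore at least $y/4$ with probability at least $1/3$.

Let $W^\circ$ be the part over the customers selected by all the windows. At a point in the core of the last chosen window, $W^\circ$ equals the sum of the chosen values. Hence
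\[
\Pbb\big(\|W^\circ\|_w\ge y/(4w(2^j))\big)\ge1/3.
\]
By \eqref{eq:parts}, this forces $y\le nx/25$. In particular, no $y_l$ equals $nx/16$. Levels with $r_l\le x$ have $U_l=0$. Adding the two parities, we obtain
\begin{equation}\label{eq:shell}
\sum_{l=9}^L\big(\psi(2^l,U_l)-960\big)^+\le80nx.
\end{equation}

\medskip\noindent\emph{Step 3: From $U_l$ to $V(r_l,x)$.}
Let $10\le l\le L$. Separating $|\xi|\le r_{l-1}$ from $|\xi|>r_{l-1}$ gives
\[
V(r_l,x)\le\sum_{l'=l-1}^LU_{l'}+\frac{r_l}{r_{l-1}}V(r_{l-1},x)\le\sum_{l'=l-1}^LU_{l'}+2^{-2^{l-1}}x^2 .
\]
By Lemma~\ref{lem:psi}(i),
\[
\psi_l\le\sum_{l'=l-1}^L2^{1-(l'-l+1)/2}\,\psi(2^{l'},U_{l'})+\psi\big(2^l,2^{-2^{l-1}}x^2\big).
\]
The coefficients have bounded sums over $l'$ and over $l$. By \eqref{eq:shell}, the first terms add up to at most $C(|\mathcal M|+nx)$ over $l\in\mathcal M$.

For the last term, write $u=2^l$ and $v=2^{-u/2}x^2$. If $v\le2^{-u/4}$, then $\psi(u,v)\le8/\log2$. Otherwise
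\[
\psi(u,v)\le\sqrt{uv}+u\le2u\,2^{u/8}\sqrt v=2u\,2^{-u/8}x.
\]
These terms add up to at most $C(|\mathcal M|+x)$. Finally, $\psi_l\le\psi(2^9,x^2)\le Cx$ for $l<10$. This proves (i).\qed

\subsection{Proof of (ii)}
We show that many active levels produce a block that many customers leave and few enter.

\medskip\noindent\emph{Step 1: Choosing levels.}
Let $l^\sharp$ be the least $l\ge3$ such that $l>L$ or $V(r_l,x)\le1$. If $l^\sharp>3$, then (i) gives $2^{(l^\sharp-1)/2}\le\psi_{l^\sharp-1}\le Cnx$. In all cases $l^\sharp\le Cnx$. It remains to bound the number $\kappa$ of active levels $l_1<\dots<l_\kappa$ above $l^\sharp$. Assume $\kappa\ge2$, and put $r=r_{l^\sharp}$, so that $V(r,x)\le1$.

For $a<\kappa$, let $\rho_a=x\vee r_{l_{a+1}+1}$. By \eqref{eq:active}, one of $\Pbb(\xi>\rho_a)$ and $\Pbb(\xi<-\rho_a)$ is at least $1/(2r_{l_a})$. Call this the \emph{direction} of $a$, late or early, breaking ties arbitrarily. Choose $N\ge(\kappa-1)/6$ indices $a(1)<\dots<a(N)<\kappa$ that share a direction and have successive gaps of at least $3$.

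\medskip\noindent\emph{Step 2: Scanning the schedule.}
Scan the slots of source $1$ in the order $1,2,\dots$ if the direction is late, and in the order $r,r-1,\dots$ if it is early. Set $\tau_0=0$. Let $\tau_q$ be the first position after $\tau_{q-1}$ in the scan at which the displacement in the common direction exceeds $\rho_{a(q)}$. Then $\E(\tau_q-\tau_{q-1})\le2r_{l_{a(q)}}$.

Put $\tau=\tau_N$, and let $B$ be the scanned block, namely $(0,\tau]$ or $(r-\tau,r]$. We have $r_{l+1}\le2^{-8}r_l$ for $3\le l<L$, and $l_{a(q+1)}\ge l_{a(q)+1}+2$. Therefore
\[
\E\tau\le4r_{l_1}\le r/64,\qquad\E(\tau-\tau_q)\le4r_{l_{a(q+1)}}\le\rho_{a(q)}/64\quad(q<N).
\]
The customer at position $\tau_q$ arrives outside $B$ if $\tau-\tau_q+1\le\rho_{a(q)}$. Since $\rho_{a(q)}\ge2$, this fails with probability at most $1/32$. So, outside an event of probability $1/16$, at least $N/2$ customers leave $B$. Also $\Pbb(\tau>r)\le1/64$.

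\medskip\noindent\emph{Step 3: Conclusion.}
The event $\{\tau=t\}$ depends only on the first $t$ scanned slots. Conditionally on it, the customers with slots outside $B$ keep their original law. For $t\le r$, Lemma~\ref{lem:cross} bounds the conditional mean number of long customers entering $B$ by $4nV(r,x)\le4n$. Hence the probability that $\tau\le r$ and more than $64n$ long customers enter is at most $1/16$. At most $6nx$ short customers enter.

Together with the event in \eqref{eq:n}, the exceptional events have total probability less than one. Consider an outcome outside all of them. The increment of $X_n$ over $B$ is the number of customers entering minus the number leaving, so it is at most $6nx+64n-N/2$. Since $B\subset(0,2^j]$, it is also at least $-2w(2^j)\|X_n\|_w\ge-nx/100$. Thus $N\le Cnx$, and $|\cL|\le l^\sharp+1+\kappa\le Cnx$.\qed

\end{document}
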